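# Honest Signal Classification: Exact Limits on Declaring a Signal Absent in Multiple Sequences of Multiple Tests

Claude

*Autonomous unpublished manuscript*

**Summary.** To call a signal specific to one study is to assert that it is absent from another. Existing classification procedures justify such assertions asymptotically, at a fixed distribution. This paper determines the largest asymptotic power available when error control must hold uniformly over the unknown distribution of the effects. With two positively associated sequences, no study-specific signal can be certified, however strong the signals are. With three or more sequences certification becomes possible, and under positive interactions its error floor is the probability that an explicit random graph has an isolated vertex. If effects smaller than a tolerance may be called absent, the critical tolerance for $m$ features is of order $(\log m)^{-3/4}$. For heavy-tailed effects the whole transition is determined exactly. A single procedure controls the false discovery rates in finite samples and attains these limits. A parallel theory covers effect sizes that are arbitrarily dependent across studies.

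**Keywords:** Deconvolution, False Discovery Rate, Honest Inference, Integrative Analysis, Null Proportion, Signal Classification

## 1. Introduction

### 1.1. Overview

When several studies test the same features, the most informative conclusions often contain a negative. A variant may regulate a gene in liver but not in blood, or affect schizophrenia but not bipolar disorder. Xiang et al. (2019) formulated such conclusions as a signal classification problem. They derived oracle rules under total and set-specific marginal false discovery rate constraints, and showed that plug-in versions are valid and optimal as $m\to\infty$ at a fixed distribution.

A basic question remains. Can the data distinguish a signal that is absent from a study from one that the study is too weak to see? This paper answers the question for $z$-scores by finding the optimal power of *honest* procedures, whose error control is uniform over the model.

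Label a signal class by the set $A$ of studies in which the feature is non-null, and let $p_A$ be its probability. Allow effects of size at most $\tau_m$ to be called absent, where $\tau_m(\log m)^{3/4}\to c$. The best honest procedure with class-specific levels $\alpha_A$ then has exactly the power of the oracle of Xiang et al. at the reduced levels
$$\alpha_A^*=1-\frac{1-\alpha_A}{\kappa_A}.\tag{1}$$
Here $\kappa_A\in[0,1]$ is the fraction of class $A$ that can be certified. A class is out of reach at any level $\alpha_A\le 1-\kappa_A$.

For two sequences and the class specific to the second,
$$1-\kappa_{\{2\}}=\min\left\{1,\ \ \frac{p_\emptyset\,p_{12}}{p_1\,p_2},\ \ \frac{24\pi\,g_1(0)}{c^2}\,\frac{p_{12}}{p_2}\right\},\tag{2}$$
where $g_1$ is the density of the non-zero effects in the first study, assumed to have tails heavier than any normal density. The middle term is the odds ratio between the two signal indicators. Exact absence therefore cannot be certified from two positively associated studies. The last term gives the exact benefit of a tolerance.

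With more sequences, positive association becomes an advantage. For a positively interacting Ising prior and zero tolerance, $\kappa_A$ is the probability that bond percolation on the null studies leaves no vertex isolated. Absence from a single study can never be certified, whereas joint absence from two interacting studies can.

### 1.2. Related work

Rules based on local false discovery rates (Sun and Cai, 2007) were developed for several studies by Heller and Yekutieli (2014) and Xiang et al. (2019). Mary-Huard et al. (2021) and Marandon et al. (2022) treat error control in multiclass mixtures with known or parametric components. The difficulty studied here is that an unknown alternative can contain a component arbitrarily close to the null.

For one sequence, this difficulty makes inference on the null proportion one-sided (Donoho, 1988; Genovese and Wasserman, 2004), although consistent estimators exist (Jin and Cai, 2007). The closest quantitative results are those of Carpentier and Verzelen (2019). For a fixed fraction of the effects, their certificates of smallness operate at the scale $(\log m)^{-1/2}$, which is optimal in the worst case. The present paper shows that at spike-and-slab distributions the scale is $(\log m)^{-3/4}$ and finds the constant, while still requiring validity for all effect distributions.

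Several ideas are borrowed.

- Optimizing over a confidence set for the marginal distribution is the localization method of Ignatiadis and Wager (2022).
- Calibrating missed positives on a subpopulation that is almost surely positive is familiar from positive-unlabelled learning (Elkan and Noto, 2008).
- A contrast between two and three coordinates also occurs in mixture identifiability (Hall and Zhou, 2003), although the present model is identifiable for any number of sequences.
- The region $U$ below resembles Shearer's region (Scott and Sokal, 2005), and the percolation formula is an expansion of Fortuin–Kasteleyn (1972) type.
- The quadrature in Lemma 1 is a deformation of the Bessel-type formulas of Frappier and Olivier (1993).

### 1.3. Organization of the paper

Section 2 states the problem. Section 3 gives the honest oracle, a procedure that attains it, and the extension to dependent effects. Section 4 revisits an application, and Section 5 discusses limitations. Proofs are in Section 6 and the Appendix.

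## 2. Problem formulation

### 2.1. Definitions

Fix the number $J$ of sequences and write $[J]=\{1,\dots,J\}$. The observations $X^{(1)},\dots,X^{(m)}$ are independent copies of
$$X=\mu+Z,\qquad \mu\sim\nu,\quad Z\sim N(0,I_J),$$
with $\mu$ and $Z$ independent. The signal class is $\Theta(\mu)=\{j:\mu_j\ne0\}$. Let $p_A=\nu(\Theta=A)$, define $h_A$ by $\mathbb P(X\in E,\Theta=A)=\int_Eh_A$, and put $f=\sum_Ah_A$. Write $\phi$ for the standard normal density and $\mathsf D_t$ for the point mass at $t$.

The model $\mathcal M$ consists of the laws $\nu$ under which, given $\Theta=A$, the effects $\mu_j$, $j\in A$, are independent with laws $G_j$ that do not depend on $A$. The $G_j$ are arbitrary subject to $G_j(\{0\})=0$. With $f_j=G_j*\phi$,
$$h_A(x)=p_A\prod_{j\in A}f_j(x_j)\prod_{j\notin A}\phi(x_j).$$
For $J=2$ this is the four-group model of Xiang et al. (2019) for $z$-scores.

Let $\mathcal S_1,\dots,\mathcal S_K$ be disjoint sets of classes. A procedure $\boldsymbol\delta$, possibly randomized, gives each feature a label in $\{0,\dots,K\}$, where $0$ means that no claim is made. Its power $\mathrm{tETP}(\boldsymbol\delta)$ is the expected number of features that receive a label $k\ge1$ and have their class in $\mathcal S_k$.

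**Definition 1 (Error).** Given a tolerance $\tau\ge0$, class $A$ is *compatible* with $\mu$ if $\mu_j\neq0$ for $j\in A$ and $|\mu_j|\le\tau$ for $j\notin A$. A label $k\ge1$ is an *error* if no class in $\mathcal S_k$ is compatible with $\mu$.

For $\tau=0$ this is the usual misclassification event.

### 2.2. Signal classification problems

Partition the labels $1,\dots,K$ into blocks $B$ with levels $\alpha_B\in(0,1)$. Let $R_B$ count the features with a label in $B$, and let $V_B$ count the errors among them. A single block gives total error control, and singleton blocks give set-specific control. The problem is called *classwise* if the blocks are singletons and each $\mathcal S_k$ is one class. Labels are then indexed by classes.

**Definition 2 (Honesty).** A sequence of procedures is *honest over $\mathcal M$* if, for every $B$,
$$\sup_{\nu'\in\mathcal M}\mathbb E_{\nu'}(V_B-\alpha_BR_B)\le o(m).$$

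This requirement is weak. It holds if the marginal false discovery rates are at most $\alpha_B+o(1)$ uniformly. It also holds if $\mathbb P(V_B>\alpha_BR_B)\to0$ uniformly.

Power is evaluated at a fixed law $\nu$ with $p_A>0$ for every $A$. The tolerance $\tau=\tau_m$ satisfies
$$\tau_m\to0,\qquad \tau_m(\log m)^{3/4}\to c\in[0,\infty],\qquad \gamma:=24\pi/c^2\in[0,\infty].$$
The following conditions are used only for statements about power.

(C1) Each $G_j$ has a bounded, continuous and positive density $g_j$.

(C2) $\log g_j(t)=o(t^2)$ as $|t|\to\infty$, for each $j$.

Laplace and Student densities satisfy both. Under (C1), put $b_j=\gamma\,g_j(0)$.

## 3. Proposed methods

### 3.1. Oracle procedures

For $u\in[0,\infty)^J$ define
$$p_A(u)=\sum_{A'\supseteq A}p_{A'}\prod_{j\in A'\setminus A}(-u_j),\qquad
h_A^u(x)=p_A(u)\prod_{j\in A}\{f_j(x_j)+u_j\phi(x_j)\}\prod_{j\notin A}\phi(x_j).$$
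Let $U=\{u\ge0:p_A(u)\ge0\text{ for all }A\}$. For $b\in[0,\infty]^J$, let $U(b)=\{u\in U:u\le b\}$.

**Proposition 1.** *(i) For all $u$, $\sum_Ah^u_A=f$ and $\sum_Ap_A(u)\prod_{j\in A}(1+u_j)=1$.*

*(ii) The set $U$ is compact. If $u\in U$ and $0\le u'\le u$, then $u'\in U$ and $p_A(u')\ge p_A(u)$ for all $A$.*

Each $u\in U$ is thus a rival explanation of the data, in which study $j$ contains $u_j$ invisible signals for each genuine one. The honest oracle must respect the error constraints under all such explanations.

A *rule* is a measurable map $d:\mathbb R^J\to[0,1]^K$ with $\sum_kd_k\le1$. It assigns label $k$ with probability $d_k(X)$, and its power per feature is $\mathrm{Pow}(d)=\sum_k\sum_{A\in\mathcal S_k}\int d_kh_A$. Define $W(b,\alpha)$ as the supremum of $\mathrm{Pow}(d)$ subject to
$$\sum_{k\in B}\int d_k\Big\{\sum_{A\in\mathcal S_k}h^u_A-(1-\alpha_B)f\Big\}\ge0\qquad\text{for all }B\text{ and all }u\in U(b).\tag{3}$$
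Then $W(0,\alpha)$ is the power per feature of the oracle of Xiang et al. (2019).

**Theorem 1.** *Let $\nu\in\mathcal M$, let $\boldsymbol\delta$ be honest over $\mathcal M$, and put $\overline W=\limsup_m\mathrm{tETP}(\boldsymbol\delta)/m$.*

*(i) Under (C1) and (C2), $\overline W\le W(b,\alpha)$.*

*(ii) Under (C1), if $\inf_tg_j(t)e^{t^2/(2s^2)}>0$ for all $j$ and some $s>0$, then $\overline W\le W\{(1+s^{-2})^{-3/2}b,\alpha\}$.*

*(iii) If $\tau_m=0$, then $\overline W\le W(\infty,\alpha)$ for arbitrary $G_j$.*

Part (ii) covers normally distributed effects.

**Remark 1.** The bounds also apply to procedures that satisfy $\mathbb E\{V_B/(R_B\vee1)\}\le\alpha_B$ throughout $\mathcal M$, provided that each $R_B/m$ converges in probability to a constant under $\nu$. The proof uses honesty only along laws that are asymptotically indistinguishable from $\nu$. Along these, $R_B/m$ has the same limit, so $\mathbb E(V_B-\alpha_BR_B)\le o(m)$.

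Write $W(b,\alpha-)=\lim_{\eta\downarrow0}W(b,\alpha-\eta)$, where $\eta$ is subtracted from every level. By monotonicity this equals $W(b,\alpha)$ for almost every $\alpha$. In the classwise problem, the oracle is determined by the constants
$$\kappa_A=\kappa_A(b)=\min_{u\in U(b)}p_A(u)/p_A .$$

**Theorem 2.** *Consider the classwise problem and any $b\in[0,\infty]^J$.*

*(i) For every $\alpha$, $W(b,\alpha-)=W(b,\alpha)=W(0,\alpha^*)$, with $\alpha^*$ given by (1). Classes with $\kappa_A\le1-\alpha_A$ are never assigned.*

*(ii) Put $\bar u_j=\min\{b_j,\min_{A'\not\ni j}p_{A'}/p_{A'\cup j}\}$ and $\rho_j=\bar u_j\,p_{A\cup j}/p_A$. Then $\kappa_{[J]}=1$, and for $A\ne[J]$,*
$$\max_{j\notin A}\rho_j\le1-\kappa_A\le\sum_{j\notin A}\rho_j .$$

*(iii) Write the prior in log-linear form, $p_A=p_{[J]}\exp(\sum_{\emptyset\ne e\subseteq A^c}\beta_e)$, and suppose that $\beta_e\ge0$ whenever $|e|\ge2$. Form a random hypergraph on $A^c$ by including each $e\subseteq A^c$ with $|e|\ge2$ independently with probability $1-\exp(-\beta_e)$. If $I$ is its set of isolated vertices, then*
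$$\kappa_A(b)=\mathbb E\prod_{j\in I}\{1-b_j\exp(-\beta_j)\}_+,\qquad \kappa_A(\infty)=\mathbb P(I=\emptyset).$$

Part (ii) gives (2). It also shows that $\kappa_A<1$ for every $A\neq[J]$ whenever $c<\infty$. The discount therefore disappears exactly when $\tau_m(\log m)^{3/4}\to\infty$.

For three sequences and zero tolerance, part (iii) gives
$$1-\kappa_{\{1\}}=\frac{p_{12}\,p_{13}}{p_1\,p_{123}} .$$
The floor is now the *reciprocal* of an odds ratio. If studies 2 and 3 often missed the signals of study 1, many features would be missed by exactly one of them. The scarcity of such features certifies those found in neither.

For zero tolerance, the floor is also present at every sample size.

**Proposition 2.** *Let $\tau=0$ and fix $m$. If a classwise procedure satisfies $\mathbb E\{V_A/(R_A\vee1)\}\le\alpha_A$ throughout $\mathcal M$, then*
$$\{1-\kappa_A(\infty)\}\,\mathbb P_\nu(R_A>0)\le\alpha_A .$$

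### 3.2. Data-driven procedures

Let $\psi_{\nu'}$ be the characteristic function of $X$ under $\nu'$, and let $\hat\psi$ be the empirical one. Let $\|\cdot\|$ be the $L^2$ norm for the product of $J$ standard Cauchy distributions. Put
$$r_m=\frac{1+\sqrt{2\log(2m)}}{\sqrt m},\qquad s_m=\sqrt{\frac{\log(2Km^2)}{2m}} .$$
For a rule $d$ applied to one feature, define
$$\Delta_B(d,\nu')=\mathbb E_{\nu'}\big[\mathbf 1(\text{label}\in B)\{\mathbf 1(\text{error})-\alpha_B\}\big].$$
Fix an enumeration, beginning with the zero rule, of the rules that are constant and rational on finitely many dyadic cubes and vanish elsewhere. Let $\hat h_A$ be $L^1$-consistent estimators of $h_A$. Lemma 4 supplies such estimators, and validity does not depend on their accuracy.

**Table 1.** Data-driven algorithm for honest error control

| Step | Operation |
|---|---|
| 1 | Form $\mathcal K=\{\nu'\in\mathcal M:\Vert\hat\psi-\psi_{\nu'}\Vert<r_m\}$. If it is empty, make no claims. |
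| 2 | Call a rule $d$ *certified* if, for each $B$, either $d_k\equiv0$ for all $k\in B$ or $\sup_{\nu'\in\mathcal K}\Delta_B(d,\nu')\le-s_m-1/m$. |
| 3 | Among the first $m$ rules, take the first certified rule that maximizes $\sum_k\sum_{A\in\mathcal S_k}\int d_k\hat h_A$. |
| 4 | Apply it to every feature, using independent uniform variables to randomize. Call the result $\hat{\boldsymbol\delta}$. |

**Theorem 3.** *(i) For every $m$, every $\tau\ge0$ and every law in $\mathcal M$,*
$$\mathbb P(V_B\le\alpha_BR_B\text{ for all }B)\ge1-\frac1m,\qquad \mathbb E\Big(\frac{V_B}{R_B\vee1}\Big)\le\alpha_B\quad\text{for all }B.$$
*In particular, $\hat{\boldsymbol\delta}$ is honest.*

*(ii) Under (C1), $\liminf_m\mathrm{tETP}(\hat{\boldsymbol\delta})/m\ge W(b,\alpha-)$. For arbitrary $G_j$, the limit inferior is at least $W(\infty,\alpha-)$.*

Under (C1) and (C2), Theorems 1–3 show that the optimal honest power is exactly $W(b,\alpha)$. This holds at every $\alpha$ in the classwise problem, and at almost every $\alpha$ for general sets and blocks. For zero tolerance, the same is true of $W(\infty,\alpha)$ with no condition on the $G_j$.

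### 3.3. Dependent effect sizes

The model $\mathcal M$ excludes correlated effect sizes. It also excludes any tendency of larger effects to be more widely shared. Let $\mathcal M^+$ be the set of all laws on $\mathbb R^J$. Power is now evaluated under the following condition.

(C3) For each $A$, the restriction of $\nu$ to $\{\Theta=A\}$ has a bounded, continuous and positive density $q_A(\mu_A)$ on $\mathbb R^A$, and $\log q_A(\mu_A)=o(|\mu_A|^2)$ at infinity. By convention, $q_\emptyset=p_\emptyset$.

Define
$$\underline q_A(\mu_A)=\Big\{q_A(\mu_A)-\frac{24\pi}{c^2}\sum_{j\notin A}q_{A\cup j}(\mu_A,0)\Big\}_+,\tag{4}$$
with $\underline q_{[J]}=q_{[J]}$. Let $\underline h_A$ be the density obtained by convolving the measure $\underline q_A\,d\mu_A$ with $N(0,I_J)$. Let $W^+$ be the supremum of $\mathrm{Pow}(d)$ subject to $\int d_A\underline h_A\ge(1-\alpha_A)\int d_Af$ for each class of interest.

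**Theorem 4.** *Consider the classwise problem under (C3).*

*(i) Every procedure that is honest over $\mathcal M^+$ has $\limsup_m\mathrm{tETP}/m\le W^+$.*

*(ii) With $\mathcal M^+$ in Step 1 of Table 1, the guarantees of Theorem 3(i) hold at every law on $\mathbb R^J$, and $\mathrm{tETP}(\hat{\boldsymbol\delta})/m\to W^+$.*

Certification of exact absence therefore relies on the structure of $\mathcal M$, whereas certification up to a tolerance does not. The case $J=1$ concerns the classical null proportion.

**Corollary 1.** *Let $J=1$ and $\nu=p_\emptyset\mathsf D_0+(1-p_\emptyset)G_1$ satisfy (C1) and (C2). The statistic $\inf_{\nu'\in\mathcal K}\nu'([-\tau_m,\tau_m])$ is a lower confidence bound for the proportion of effects within the tolerance. It has level $1-1/(2m)$ at every law, and under $\nu$ it converges in probability to*
$$\big\{p_\emptyset-24\pi(1-p_\emptyset)g_1(0)/c^2\big\}_+ .$$
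*Any lower confidence bound with level $1-\alpha$ at every law exceeds this limit by a fixed positive amount with probability at most $\alpha+o(1)$.*

## 4. Implications for psychiatric genetics

At set-specific level $0.1$, Xiang et al. (2019) reported four variants specific to schizophrenia and two specific to bipolar disorder. They also found extensive sharing between the disorders, which suggests that the odds ratio in (2) exceeds one.

If it does, Proposition 2 applies with $\kappa_A=0$. A procedure that controls the false discovery rate of such a class at $0.1$ throughout $\mathcal M$ then reports a member of it with probability at most $0.1$. This holds for any number of variants and any degree of sparsity. It does not contradict their theorems, which are pointwise, but exact specificity needs further assumptions.

The four schizophrenia variants lie in the major histocompatibility complex. A larger study has since associated this region with bipolar disorder (Mullins et al., 2021). That finding does not settle the status of the individual variants, but it illustrates the rival explanations in (3).

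## 5. Discussion

Two kinds of evidence can support a claim of absence. One comes from other studies and is described by $U$. The other comes from the Gaussian form of the noise and is described by $u\le b$. In the model $\mathcal M$, Theorems 1 and 3 show that these exhaust the available information.

The results have several limitations. The features are independent, and the noise is exactly standard normal. The power statements keep $\nu$ and $J$ fixed, and convergence in the critical regime is on a logarithmic scale. For normally distributed effects the order of the critical tolerance is determined, but the constant is only bracketed. Finally, Step 2 of Table 1 optimizes over a nonparametric set. No efficient algorithm or numerical performance is claimed.

## 6. Proofs of the theoretical results

Throughout, $C$ denotes a constant that does not depend on $m$, and $\operatorname{sinc}y=(\sin y)/y$. Lemmas 1–4 are in the Appendix.

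### 6.1. Proof of Proposition 1

Taylor expansion about $-u$ gives
$$\sum_Ap_A\prod_{j\in A}y_j=\sum_Ap_A(u)\prod_{j\in A}(y_j+u_j).$$
Substituting $y_j=f_j(x_j)/\phi(x_j)$, and then $y_j=1$, proves (i).

Differentiating in the variables indexed by $A$ and setting $y=-u'$ gives
$$p_A(u')=\sum_{A'\supseteq A}p_{A'}(u)\prod_{j\in A'\setminus A}(u_j-u_j'),$$
which is at least $p_A(u)$ under the hypotheses of (ii). The set $U$ is closed. It is bounded because $p_{[J]\setminus j}(u)=p_{[J]\setminus j}-u_jp_{[J]}$. ∎

### 6.2. Proof of Theorem 1

*Step 1: reduction to one rule.* Call a family $(H_k)_{k\in B}$ *reachable* if the model contains laws $\nu_m$ with the following properties.

(a) The total variation distance between the laws of the whole sample under $\nu_m$ and under $\nu$ tends to zero.

(b) Under $\nu_m$, the sub-density of $X$ on the event that label $k$ is not an error converges in $L^1$ to $H_k$.

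Define a rule by
$$d^m_k(x)=m^{-1}\sum_i\mathbb P_\nu(\delta_i=k\mid X^{(i)}=x),$$
so that $\mathrm{tETP}(\boldsymbol\delta)/m=\mathrm{Pow}(d^m)$. The set of rules is weak-$*$ sequentially compact in $L^\infty$. Hence a subsequence converges to a rule $d$ with $\mathrm{Pow}(d)=\overline W$.

Let $(H_k)$ be reachable. In the contribution of feature $i$ to $\mathbb E_{\nu_m}(V_B-\alpha_BR_B)$, replace the law of the other observations by their law under $\nu$. By (a), this changes the contribution by $o(1)$, uniformly in $i$. By (b),
$$m^{-1}\mathbb E_{\nu_m}(V_B-\alpha_BR_B)=\sum_{k\in B}\int d_k^m\{(1-\alpha_B)f-H_k\}+o(1).$$
Honesty therefore implies
$$\sum_{k\in B}\int d_k\{H_k-(1-\alpha_B)f\}\ge0.\tag{5}$$
The same $d$ satisfies (5) for all reachable families, and hence for all their $L^1$ limits.

*Step 2: parts (i) and (ii).* Assume the conditions of (ii). Take $u\in U$ such that each $u_j$ is zero or is less than $(1+s^{-2})^{-3/2}b_j$. For $u_j=0$, put $\tilde G_j=G_j$. For $u_j>0$, write $u_j=\gamma't_j$ with $0<t_j<g_j(0)$ and $0<\gamma'<(1+s^{-2})^{-3/2}\gamma$.

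Let $v$ and $w$ be as in Lemma 2, so that $v\le Cg_j$. For $M$ large, $t_jw\le g_j$ everywhere. Near zero this follows from continuity, and elsewhere it follows from $w(t)\le v(t)/(Mt)^2$. With $\Gamma_m$ from Lemma 2,
$$G_j+t_j\{\Gamma_m-w(t)\,dt\}$$
is therefore a positive measure with no atom at zero. Its convolution with $\phi$ is $(f_j+u_j\phi)\{1+O(e_m)\}$, uniformly on $\mathbb R$. Normalize it to a probability measure $\tilde G_j$.

Let $\nu_m\in\mathcal M$ have effect laws $\tilde G_j$ and class probabilities $p_A(u)\prod_{j\in A}(1+u_j)$. Its class sub-densities are $h^u_A\{1+O(e_m)\}$, and its marginal density is $f\{1+O(e_m)\}$. The chi-squared divergence for one observation is $O(e_m^2)=o(1/m)$, which gives (a).

Since $\Gamma_m$ puts no mass on $[-\tau_m,\tau_m]$, we have $\nu_m(0<|\mu_j|\le\tau_m)\to0$. Outside these events, the only compatible class is $\Theta(\mu)$. Thus (b) holds with $H_k=\sum_{A\in\mathcal S_k}h_A^u$.

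By Proposition 1(ii), the vectors $u$ considered are dense in $U\{(1+s^{-2})^{-3/2}b\}$. Now (5) proves (ii). Under (C2) every $s$ is admissible, so the vectors obtained are dense in $U(b)$. This proves (i).

*Step 3: part (iii).* For any $u\in U$, use the same class probabilities and $\tilde G_j=(G_j+u_j\mathsf D_{1/m})/(1+u_j)$. Moving the added atoms to zero shifts the mean vector of the whole sample by at most $\sqrt{J/m}$ in Euclidean norm. This gives (a) and (b), and (5) applies again. ∎

### 6.3. Proofs of Theorem 2 and Proposition 2

(i) We have $h^u_A\ge\{p_A(u)/p_A\}h_A$, with equality when $u_j=0$ for all $j\in A$. Setting these coordinates to zero leaves $p_A(u)$ unchanged and keeps $u$ in $U(b)$. Hence $\min_uh_A^u=\kappa_Ah_A$, and one $u$ attains the minimum for all $x$. Constraint (3) becomes
$$\kappa_A\int d_Ah_A\ge(1-\alpha_A)\int d_Af,$$
which is the oracle constraint at level $\alpha^*_A$. Since $h_A<f$, it forces $d_A=0$ almost everywhere when $\kappa_A\le1-\alpha_A$.

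Now let $d$ be feasible with $\int d_Af>0$. The ratio $\kappa_Ah_A/f$ is real analytic. It is not constant, because Gaussian convolution is injective and $\nu$ charges other classes. Its distribution under $d_Af$ therefore has no atoms. Deleting an arbitrarily small lower tail of this distribution makes the constraint strict at an arbitrarily small cost in power. Hence $W(b,\alpha-)=W(b,\alpha)$.

(ii) The set $U(b)$ meets the $j$th axis in $[0,\bar u_j]$. At the endpoint, $p_A(u)/p_A=1-\rho_j$, which gives the lower bound.

By Proposition 1(ii), every $u\in U(b)$ satisfies $u\le\bar u$. Along the segment from $0$ to $u$, the derivative of $p_A(\cdot)$ in a coordinate $j\notin A$ is $-p_{A\cup j}(\cdot)\ge-p_{A\cup j}$. Integration gives the upper bound.

(iii) For $N\subseteq A^c$,
$$\frac{p_{A\cup N}}{p_A}=\exp\Big(-\sum_{e\subseteq A^c,\ e\cap N\ne\emptyset}\beta_e\Big)=\mathbb P(N\subseteq I)\prod_{j\in N}\exp(-\beta_j).$$
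Multiplying by $\prod_{j\in N}(-u_j)$ and summing over $N$ gives
$$p_A(u)/p_A=\mathbb E\prod_{j\in I}\{1-u_j\exp(-\beta_j)\}.$$
Taking $A^c=\{j\}$ shows that $u_j\le\exp(\beta_j)$ on $U$. On the box defined by these inequalities, every $p_A(u)$ is nonnegative and nonincreasing. Thus $U$ is this box, and the minimum over $U(b)$ is attained at its upper corner. ∎

For Proposition 2, take $u\in U$ with $h_A^u=\kappa_A(\infty)h_A$. Use the law in Step 3 of Section 6.2, with the added atoms at $t>0$. As $t\downarrow0$ with $m$ fixed, the joint law of the classes and observations converges in total variation to that of independent features with sub-densities $h^u_{A'}$.

Under the limit, the data have the same law as under $\nu$. Given the data, each feature belongs to $A$ with probability at most $\kappa_A(\infty)$. The false discovery rate is therefore at least $\{1-\kappa_A(\infty)\}\mathbb P_\nu(R_A>0)$. It is also a limit of numbers that are at most $\alpha_A$. ∎

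### 6.4. Proof of Theorem 3

(i) Here $\nu$ is any law in the model. We have $\mathbb E\|\hat\psi-\psi_\nu\|\le m^{-1/2}$, and one observation changes this norm by at most $2/m$. McDiarmid's inequality gives $\mathbb P(\nu\notin\mathcal K)\le1/(2m)$.

Apply all $m$ candidate rules with the same uniform variables. By Hoeffding's inequality and a union bound, with probability at least $1-1/(2m)$ every candidate $d$ and block $B$ satisfy
$$V_B-\alpha_BR_B\le m\{\Delta_B(d,\nu)+s_m\}.$$
On the intersection of the two events, the selected rule has $R_B=0$ or $V_B\le\alpha_BR_B-1$. This proves the first claim.

If $\alpha_B\ge1/m$, the false discovery proportion is at most $\alpha_B-1/m$ on this event, so its expectation is at most $\alpha_B$. If $\alpha_B<1/m$, then $\Delta_B\ge-\alpha_B$ shows that no certified rule uses block $B$.

(ii) For the statement about arbitrary $G_j$, read $b=\infty$ below. Put
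$$\Delta^*_B(d)=\sup_{u\in U(b)}\sum_{k\in B}\int d_k\Big\{(1-\alpha_B)f-\sum_{A\in\mathcal S_k}h^u_A\Big\}.$$
The main step is to prove that, for every fixed rule $d$ and all $\nu_m\in\mathcal M$ with $\|\psi_{\nu_m}-\psi_\nu\|\le2r_m$,
$$\limsup_m\Delta_B(d,\nu_m)\le\Delta_B^*(d).\tag{6}$$
It suffices to argue along subsequences.

Put $\mu'_j=\mu_j\mathbf 1(|\mu_j|>\tau_m)$. Under $\nu_m$, the law $\nu_m'$ of $\mu'$ belongs to $\mathcal M$. Its effect laws $G'_{jm}$ are those of $\nu_m$ conditioned on exceeding $\tau_m$ in absolute value. The class $\Theta(\mu')$ is compatible with $\mu$. Replacing $\mu+Z$ by $\mu'+Z$ changes the joint law of this class and the observation by $O(\tau_m)$ in total variation. It is therefore enough to show that the class sub-densities of $\nu'_m$ converge in $L^1$ to $h_A^u$ for some $u\in U(b)$.

By Lemma 3(a), $\nu_m'\Rightarrow\nu$. Pass to a subsequence along which its class probabilities converge to some $p'_A$. Put $\epsilon_j=\sum_{A\ni j}p_A$ and $\epsilon_j'=\sum_{A\ni j}p'_A$. The portmanteau theorem gives $\epsilon'_j=(1+u_j)\epsilon_j$ for some $u_j\ge0$. Convergence of the $j$th marginal then gives
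$$G'_{jm}\Rightarrow(G_j+u_j\mathsf D_0)/(1+u_j).$$
By Scheffé's lemma, the class sub-densities converge in $L^1$ to
$$p'_A\prod_{j\in A}\frac{f_j+u_j\phi}{1+u_j}\prod_{j\notin A}\phi ,$$
and these limits sum to $f$. Because $f_j$ and $\phi$ are linearly independent, so are the $2^J$ products. Proposition 1(i) now identifies the limits as $h_A^u$. In particular, $u\in U$.

If $b\ne\infty$, pass to a further subsequence and apply Lemma 3(b) with $q_A=p_A\prod_{j\in A}g_j$. The measure $\sigma_j$ gives mass $\epsilon_ju_j$ to $\{\mu_j=0\}$, while $\lambda_j$ has total mass $\epsilon_jg_j(0)$. Hence $u_j\le\gamma g_j(0)=b_j$. This proves (6).

Now let $d$ be feasible for $W(b,\alpha-\eta)$. Every block that $d$ uses with positive probability has $\Delta^*_B(d)<0$. Both $\Delta^*_B$ and $\mathrm{Pow}$ are Lipschitz in the $L^1(f)$ norm. Averaging over small cubes, truncating and rounding down gives an enumerated rule $d'$ with the following properties:

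- it vanishes on the blocks that $d$ does not use;
- it has $\Delta^*_B(d')<0$ on the other blocks;
- it has $\mathrm{Pow}(d')\ge\mathrm{Pow}(d)-\eta$.

When $\nu\in\mathcal K$, all members of $\mathcal K$ lie within $2r_m$ of $\nu$. By (6), $d'$ is certified with probability tending to one.

The objective in Step 3 differs from $\mathrm{Pow}$ by at most $\sum_A\|\hat h_A-h_A\|_1=o_p(1)$. By Hoeffding's inequality, the realized fraction of true positives differs from $\mathrm{Pow}$ by $o_p(1)$, uniformly over the $m$ candidates. Hence $\liminf\mathrm{tETP}(\hat{\boldsymbol\delta})/m\ge\mathrm{Pow}(d)-\eta$. Take the supremum over $d$ and let $\eta\downarrow0$. ∎

### 6.5. Proofs of Theorem 4 and Corollary 1

(i) By (5), it suffices to show that each $\underline h_A$ is an $L^1$ limit of functions reachable in $\mathcal M^+$. If $A=[J]$ or $\gamma=0$, take $\nu_m=\nu$.

Otherwise fix $0<\gamma'<\gamma$, $\eta\in(0,1)$ and a compact cube $Q\subset\mathbb R^A$. Choose $s$ with $\gamma'<(1+s^{-2})^{-3/2}\gamma$. For $j\notin A$ put
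$$t_j(\mu_A)=\mathbf 1_Q(\mu_A)\,q_{A\cup j}(\mu_A,0)\min\Big\{1-\eta,\ \frac{q_A(\mu_A)}{\gamma'\sum_{l\notin A}q_{A\cup l}(\mu_A,0)}\Big\}.$$
By (C3), $v(\mu_j)\le Cq_{A\cup j}(\mu_A,\mu_j)$ for $\mu_A\in Q$. Uniform continuity near $\mu_j=0$ then gives $t_j(\mu_A)w(\mu_j)\le q_{A\cup j}(\mu_A,\mu_j)$ for $M$ large. Therefore
$$\nu+\sum_{j\notin A}t_j(\mu_A)\,d\mu_A\otimes\{\Gamma_m-w(\mu_j)\,d\mu_j-\gamma'\mathsf D_0\}$$
is a positive measure, where the coordinates outside $A\cup j$ are zero in the $j$th term. Normalize it to obtain $\nu_m$.

By Lemma 2, the density of $X$ under $\nu_m$ is $f\{1+O(e_m)\}$, which gives (a). As before, $\nu_m(0<|\mu_j|\le\tau_m)\to0$ for $j\notin A$. Thus (b) holds with the Gaussian convolution of $q_A-\gamma'\sum_jt_j$. This density tends to $\underline q_A$ in $L^1$ as $Q\uparrow\mathbb R^A$, $\eta\downarrow0$ and $\gamma'\uparrow\gamma$.

(ii) The proof of Theorem 3(i) did not use the form of the model. The deletion argument in Section 6.3 applies to the ratio $\underline h_A/f$. It therefore remains only to prove (6) with $\Delta_A^*(d)=\int d_A\{(1-\alpha_A)f-\underline h_A\}$.

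Let $E_m$ be the set of $\mu$ with which $A$ is compatible. Its complement is covered by the closed set $F=\bigcup_{j\in A}\{\mu_j=0\}$ and the sets $\{|\mu_j|>\tau_m\}$, $j\notin A$. Along a subsequence, the restrictions of $\nu_m$ to $E_m$, to $F$ and to these last sets converge weakly to $\sigma$, $\sigma_F$ and $\sigma_j$, respectively. Thus
$$\nu\le\sigma+\sigma_F+\sum_{j\notin A}\sigma_j .$$

Restrict this inequality to $\{\Theta=A\}$. There $\sigma_F$ vanishes, and for $c>0$ Lemma 3(b) gives $\sigma_j\le\gamma\,q_{A\cup j}(\mu_A,0)\,d\mu_A$. Since $\sigma\ge0$, it follows that $\sigma\ge\underline q_A\,d\mu_A$. For $c=0$ the same conclusion holds, because either $\underline q_A=0$ or the sum is empty.

The function $\mu\mapsto\mathbb E\,d_A(\mu+Z)$ is nonnegative, bounded and continuous. Integrating it against these measures proves (6). ∎

For Corollary 1, take $J=1$ and $A=\emptyset$, so that $\mathcal M=\mathcal M^+$ and $\underline q_\emptyset$ is the stated limit. Part (i) constructs laws that are asymptotically indistinguishable from $\nu$ and whose mass in $[-\tau_m,\tau_m]$ has a limit arbitrarily close to $\underline q_\emptyset$. This proves the last assertion, which applies in particular to the proposed bound. The inequality $\sigma\ge\underline q_\emptyset\mathsf D_0$ in part (ii) gives the matching lower bound. ∎

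## A. Four lemmas and their proofs

Lemmas 1 and 2 show how much mass can be moved out of the tolerance interval without being detected. Lemma 3 shows that no more can be moved.

### A.1. Lemma 1 and its proof

**Lemma 1.** *Let $\gamma',T>0$, put $a=\gamma'T/(2\pi+\gamma'T)$, and let $y_1\in(0,\pi/2)$ solve $y\cot y=a$. There are real nodes $z_n$ with $|z_n|\ge2y_1/T$ and weights $\omega_n>0$ with the following property. If $H$ is entire, is real on $\mathbb R$, and has Gaussian decay on every horizontal strip, then for $Y\ge4/T$,*
$$\Big|\sum_n\omega_nH(z_n)-\gamma'H(0)-\int_{\mathbb R}H\Big|\le7e^{-TY}\int_{\mathbb R}|H(t+iY)|\,dt .$$

*Proof.* Define
$$\Psi(y)=\frac{a\cos y+y\sin y}{a\sin y-y\cos y}=i\,\frac{E(y)+1}{E(y)-1},\qquad E(y)=e^{2iy}\,\frac{a-iy}{a+iy}.$$
Its poles are $0$ and the solutions of $y\cot y=a$. Taking imaginary parts in
$$y\cot y=1-2\sum_{n\ge1}\frac{y^2}{n^2\pi^2-y^2}$$
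shows that $y^2$ is real at every solution. Since $y\cot y\ge1>a$ when $y^2\le0$, every solution is real. The smallest positive solution is $y_1$, and there is one solution between consecutive multiples of $\pi$.

At a pole $y$, the vector $(\cos y,\sin y)$ is proportional to $(a,y)$. The residue is therefore $(a^2+y^2)/(a^2+y^2-a)$. At zero it equals $-a/(1-a)=-\gamma'T/(2\pi)$. At the other poles it is positive and uniformly bounded, because
$$a^2+y^2\ge a^2+y_1^2=y_1^2/\sin^2y_1>1 .$$
Let the $z_n$ be the non-zero poles multiplied by $2/T$, and the $\omega_n$ their residues multiplied by $2\pi/T$.

Integrate $H(z)\Psi(Tz/2)$ around rectangles with sides $\operatorname{Im}z=\pm Y$ and $\operatorname{Re}z=\pm2n\pi/T$. On the vertical sides $|\tan(Tz/2)|\le1$, so $|\Psi|\le2$, and their contribution vanishes as $n\to\infty$.

On the upper side, $\operatorname{Im}(Tz/2)\ge2$. This gives $|E|\le3e^{-TY}$, and hence $|\Psi+i|=2|E|/|E-1|\le7e^{-TY}$. By symmetry, $|\Psi-i|$ obeys the same bound on the lower side. The constants $\mp i$ contribute $2i\int_{\mathbb R}H$. Dividing the residue identity by $2i$ completes the proof. ∎

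### A.2. Lemma 2 and its proof

**Lemma 2.** *Let $s,M>0$, $v(t)=e^{-t^2/(2s^2)}$ and $w(t)=v(t)\operatorname{sinc}^2(Mt)$. Suppose that $0<\gamma'<(1+s^{-2})^{-3/2}\gamma$. For all large $m$ there is a finite positive measure $\Gamma_m$ on $\{|t|>\tau_m\}$ such that*
$$|\Gamma_m*\phi-w*\phi-\gamma'\phi|\le e_m\,(v*\phi)\quad\text{on }\mathbb R,\qquad e_m=o(m^{-1/2}).$$

*Proof.* Put $\zeta_0=1+s^{-2}$. Choose $\zeta>\zeta_0$ with $\gamma'\zeta^{3/2}<\gamma$, and apply Lemma 1 with $T^2=\zeta\log m$. Define $\Gamma_m=\sum_n\omega_nw(z_n)\mathsf D_{z_n}$.

Since $1-a\sim2\pi/(\gamma'T)$ and $1-y\cot y\sim y^2/3$,
$$(2y_1/T)^2\sim\frac{24\pi}{\gamma'T^3},\qquad\frac{\tau_m^2}{(2y_1/T)^2}\to\frac{\gamma'\zeta^{3/2}}{\gamma}<1 .$$
Thus all nodes eventually lie outside $[-\tau_m,\tau_m]$.

Take $H(z)=w(z)\phi(x-z)$. Because $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}$,
$$|H(t+iY)|\le\exp(2MY+\zeta_0Y^2/2)\,v(t)\phi(x-t).$$
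With $Y=T/\zeta_0$, Lemma 1 gives the claim with
$$e_m=7\exp\{(2MT-T^2/2)/\zeta_0\}=m^{-\zeta/(2\zeta_0)+o(1)} .\qquad ∎$$

### A.3. Lemma 3 and its proof

**Lemma 3.** *Let $\nu_m$ be any laws on $\mathbb R^J$ with $\|\psi_{\nu_m}-\psi_\nu\|\le2r_m$.*

*(a) $\nu_m\Rightarrow\nu$.*

*(b) Suppose that $c>0$ and that $\nu$ has bounded continuous class densities $q_A$. On the hyperplane $\{\mu_j=0\}$, define $\lambda_j=\sum_{A\not\ni j}q_{A\cup j}(\mu_A,0)\,d\mu_A$, where the term indexed by $A$ is carried by $\{\Theta=A\}$. If the restrictions of $\nu_m$ to $\{|\mu_j|>\tau_m\}$ converge weakly to $\sigma_j$ along a subsequence, then $\sigma_j\le\gamma\lambda_j$ on this hyperplane.*

*Proof.* (a) Along subsequences, the characteristic functions of $\nu_m$ converge almost everywhere to that of $\nu$. Fourier inversion and dominated convergence give convergence of the integrals of all Schwartz functions. Weak convergence follows because $\nu$ is a probability measure.

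(b) Fix $\eta\in(0,1)$ and put $T^2=(1-\eta)\log m$. Let $\ell_0\ge0$ be a continuous, compactly supported function of the coordinates other than $j$. Let $\ell\ge0$ be its convolution with a product Fejér kernel of fixed bandwidth $L\ge1$. Then $\ell\le C\prod_{l\ne j}(1+\mu_l^2)^{-1}$, uniformly in $L$. For $J=1$, take $\ell=1$.

Suppose that $\xi$ is continuous and integrable, with Fourier transform supported in $[-T,T]$. Fourier inversion and the Cauchy–Schwarz inequality give
$$\Big|\int\xi(\mu_j)\,\ell\;d(\nu_m-\nu)\Big|\le C\|\xi\|_1T^{3/2}e^{T^2/2}r_m=\|\xi\|_1\,O(m^{-\eta/3}).\tag{7}$$
This will be applied to two nonnegative functions that vanish at zero, and so do not see the null effects.

*Effects close to zero.* Let $\chi=-3\operatorname{sinc}'$. Its Fourier transform is supported in $[-1,1]$, it satisfies $\chi(y)=y+O(y^3)$, and Plancherel's identity gives $\int\chi^2=3\pi$. Put $\xi_1(t)=\chi(Tt/2)^2$. Dominated convergence gives
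$$T\int\xi_1\ell\,d\nu\to6\pi\int\ell\,d\lambda_j ,$$
and by (7) the same limit holds with $\nu_m$ in place of $\nu$.

Choose $y_0>0$ such that $\chi(y)^2\ge(1-\eta)y^2$ for $|y|\le y_0$. Then $\xi_1(t)\ge(1-\eta)T^2\tau_m^2/4$ for $\tau_m<|t|\le2y_0/T$. Consequently,
$$\limsup_m\int_{\tau_m<|\mu_j|\le2y_0/T}\ell\,d\nu_m\le\frac{\gamma}{(1-\eta)^{5/2}}\int\ell\,d\lambda_j .\tag{8}$$

*The remaining small effects.* For fixed $r>0$, put
$$\xi_2(t)=\operatorname{sinc}^2(t/r)\{1-\operatorname{sinc}^2(Tt/4)\}.$$
Its bandwidth is $2/r+T/2$, which is at most $T$ for large $m$. Also $\|\xi_2\|_1\le\pi r$ and $\int\xi_2\ell\,d\nu\le Cr$. On $2y_0/T<|t|<r$, the function $\xi_2$ is bounded below by a positive constant that depends only on $y_0$. By (7),
$$\limsup_m\int_{2y_0/T<|\mu_j|<r}\ell\,d\nu_m\le Cr,\tag{9}$$
where $C$ does not depend on $r$.

The function $\ell\,\mathbf 1(|\mu_j|<r)$ is nonnegative and lower semicontinuous. By the portmanteau theorem, $\int_{\{\mu_j=0\}}\ell\,d\sigma_j$ is at most the sum of the right sides of (8) and (9). Let $r\downarrow0$, then $\eta\downarrow0$, and then $L\to\infty$. This gives
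$$\int_{\{\mu_j=0\}}\ell_0\,d\sigma_j\le\gamma\int\ell_0\,d\lambda_j$$
for every $\ell_0$, as required. ∎

### A.4. Lemma 4 and its proof

**Lemma 4.** *There are estimators $\hat h_A$ such that $\|\hat h_A-h_A\|_1\to0$ in probability at every law $\nu$.*

*Proof.* The construction follows the Fourier method of Jin and Cai (2007). Put $L=(\log m)^{1/4}$ and $Q=[-L,L]^J$. For $N\subseteq[J]$, estimate $F_N=\sum_{A\cap N=\emptyset}h_A$ by
$$\hat F_N(x)=\mathbf 1_Q(x)\prod_{j\in N}\phi(x_j)\;\operatorname{Re}\int_Q\hat\psi(t)\prod_{j\in N}\frac{e^{t_j^2/2}}{2L}\prod_{j\notin N}\frac{e^{-it_jx_j}}{2\pi}\,dt ,$$
with $\hat F_N=0$ when $m=1$.

Replacing $\hat\psi$ by $\psi_\nu$ changes this function by $O_p(L^{2J}e^{JL^2/2}m^{-1/2})=o_p(1)$ in $L^1$. The integral then equals
$$\int\prod_{j\in N}\operatorname{sinc}(L\mu_j)\prod_{j\notin N}\phi(x_j-\mu_j)\,d\nu+O(e^{-L^2/2}),$$
uniformly in $x$. The product of sinc functions converges boundedly to $\mathbf 1(\mu_j=0\text{ for all }j\in N)$. Hence $\|\hat F_N-F_N\|_1\to0$ in probability. By inclusion–exclusion,
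$$\hat h_A=\sum_{N\subseteq A}(-1)^{|N|}\hat F_{A^c\cup N}$$
has the required property. ∎
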